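# Welfare vs. Representation among Proportional Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB), proportional outcomes are usually compared with the best unconstrained outcomes. We ask whether social welfare and representation still conflict when proportional outcomes are compared only with each other. Ballots are approval sets, and a voter's utility is her number of approved funded projects.

Under extended justified representation (EJR) the conflict is severe even with identical costs. With $k$ seats, it can happen that every EJR committee has at most a $2/\sqrt k+O(1/k)$ fraction of the best EJR welfare or an $O(1/\sqrt k)$ fraction of the best EJR representation.

We then consider $\tau$-EJR, which scales all entitlements by $\tau$. For every $\tau$ and every cap on the share of the budget that one project may cost, we determine exactly which pairs of guarantees in $(0,1)^2$ a rule can have. The answer is the same against the best $\tau$-EJR outcomes as against the unconstrained optima. Finally, for large committees and $0.67\le\tau<1$, we show that $(1-\tau)/\tau$ is the optimal factor by which a $\tau$-EJR committee can approximate the best exact-EJR welfare and representation together.

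## 1 Introduction

In participatory budgeting, residents approve projects, and a voting rule selects a bundle that fits the budget. Three criteria are commonly used to judge the bundle. *Social welfare* counts the approvals that the funded projects receive. *Representation* counts the voters who approve at least one funded project. *Proportionality*, formalized by EJR, protects groups of voters who agree on projects that their share of the budget could buy.

Fairstein, Meir, Vilenchik and Gal [9] showed that EJR can be very costly for each of the first two criteria. Yet on all of their 130 instances from Warsaw, both the welfare-maximizing rule and the representation-maximizing rule returned an EJR bundle. An organizer in that position has two proportional options and would like something in between. Must a good proportional compromise exist? Without EJR and with identical costs, taking half of each bundle gives about half of each optimum. With EJR this fails.

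**Running example.** A town of 900 voters can fund nine projects of equal cost, so every 100 voters are entitled to one project.

- There are nine downtown projects, all approved by the same 288 voters.
- Each downtown project is also approved by two commuters of its own, so there are 18 commuters.
- The other voters live in six neighborhoods of 99 residents each. For each neighborhood and each commuter there is a local project approved by exactly those 100 voters.

Funding the nine downtown projects maximizes welfare, at 2610, and represents 306 voters. It satisfies EJR, because every commuter is served and no neighborhood reaches 100 voters alone. Funding three downtown projects and a suitable local project in each neighborhood maximizes representation, at 894. This bundle has welfare 1470 and also satisfies EJR.

No proportional bundle lies between the two. Dropping $f\ge1$ downtown projects exposes $2f$ commuters, and the freed money serves at most $f$ of them. An unserved commuter completes a group of 100 with any unserved neighborhood, so all six neighborhoods must receive a project.

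### 1.1 Our Contribution

Our main result, Theorem 1, describes the trade-off between all three criteria. Suppose that no project costs more than a fraction $\gamma$ of the budget. For all $\alpha,\beta\in(0,1)$ and $\tau\in[0,1]$, we decide whether some $\tau$-EJR rule guarantees an $\alpha$ fraction of the optimal welfare and a $\beta$ fraction of the optimal representation. We also show that the answer does not change when both optima are taken over $\tau$-EJR bundles only.

For exact EJR, no pair of positive constants is possible. In the multi-winner setting we find the optimal rate, $2/\sqrt k$, including its constant (Corollary 1).

Theorem 2 shows what changes in the multi-winner setting when the benchmarks satisfy EJR exactly and the outcome is allowed some slack. For example, take $\tau=0.9$ and $k$ large. Any representation guarantee below $1/9$ is compatible with a welfare guarantee of $0.88$. Any representation guarantee above $1/9$ limits the welfare guarantee to $1/9$. Table 1 summarizes the results.

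## 2 Related Work

Lackner and Skowron [11] introduced welfare and representation guarantees for multi-winner rules, including rules that divide the seats between the two objectives. Fairstein et al. [9] carried the analysis over to PB, bounding each guarantee separately. Baychkov, Brill and Peters [1] proved welfare guarantees for Rule X in PB.

The closest results are those of Elkind et al. [8] and Brill and Peters [5] on committees. Elkind et al. showed that the best representation guarantee under EJR is $3/4$. Brill and Peters obtained EJR together with a welfare guarantee of $2/\sqrt k-1/k$ and a representation guarantee of $3/4-o(1)$. The matching upper bounds use benchmark committees that violate EJR, so they do not address our question. From both papers we take the observation that voters who pay for a project are represented.

Running Rule X on part of the budget to obtain approximate EJR appears in Dong et al. [6] and in Baychkov, Brill and Utke [2]. Dong et al. also prove tight linear trade-offs between a connectivity objective and each of our three criteria, one pair at a time. Dong, Frank, Peters and Suksompong [7] showed that committees with justified representation need not be connected by single swaps. Our upper bounds exploit the same kind of disconnection.

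## 3 Preliminaries

An instance has $N$ voters, a set $P$ of projects with costs $c_p>0$, and an approval set $A(i)\subseteq P$ for each voter $i$. We normalize the budget to 1. For any quantity indexed by projects, we write $c(B)=\sum_{p\in B}c_p$ and similarly for other letters.

- A bundle $B\subseteq P$ is *feasible* if $c(B)\le1$.
- An instance is *$\gamma$-bounded* if $c_p\le\gamma$ for all $p$.
- It is a *multi-winner instance with $k$ seats* if $c_p=1/k$ for all $p$. Its feasible bundles are called *committees*.

Let $w_p$ be the number of voters who approve $p$. The two scores are
$$SW(B)=\sum_i|A(i)\cap B|=w(B),\qquad RP(B)=|\{i:A(i)\cap B\neq\emptyset\}|.$$

### 3.1 Proportional Voting Rules

**Definition 1 ($\tau$-EJR [6, 13]).** Let $\tau\in[0,1]$. A nonempty group $S$ is *$\tau$-cohesive* for a nonempty set $T\subseteq\bigcap_{i\in S}A(i)$ if $c(T)\le\tau|S|/N$. A bundle $B$ satisfies *$\tau$-EJR* if, for every such $S$ and $T$, some $i\in S$ has $|A(i)\cap B|\ge|T|$.

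Thus 1-EJR is EJR, and 0-EJR imposes nothing. Adding projects preserves $\tau$-EJR.

We use one published result, due to Peters, Pierczyński and Skowron [13]. With approval utilities and arbitrary costs, Rule X (the Method of Equal Shares) returns an EJR bundle together with payments that exactly cover the cost of each selected project. Each voter pays only for projects she approves, and pays at most a $1/N$ share of the budget in total. Run with budget $\tau$, the rule therefore returns a $\tau$-EJR bundle.

### 3.2 Worst-Case Guarantees

Let $SW_\sigma$ and $RP_\sigma$ be the maximum welfare and the maximum representation over feasible $\sigma$-EJR bundles. In particular, $SW_0$ and $RP_0$ are the unconstrained optima.

**Definition 2.** A triple $(\alpha,\beta,\tau)$ is *attainable against $\sigma$-EJR* on a class of instances if every instance in the class has a feasible $\tau$-EJR bundle $B$ with $SW(B)\ge\alpha\, SW_\sigma$ and $RP(B)\ge\beta\, RP_\sigma$.

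Our bounds use two functions. For $b,\gamma\in(0,1]$, let
$$Y_\gamma(b)=\sup_{m\in\{1,2,\dots\}}\ \lceil bm\rceil\cdot\min\{\gamma,1/m\}.$$
Each term is the cost of funding at least a $b$ fraction of $m$ identical projects. Directly from the definition,
$$\max\{b,\gamma\}\le Y_\gamma(b)\le\min\{1,b+\gamma\}.$$

For $\beta\in(0,1)$, let
$$\Psi(\beta,\tau)=\min_{0\le g\le\beta}\Big(1-\tau g-\frac{\beta-g}{1-g}\Big)=\begin{cases}1-\beta&\text{if }\tau\le1-\beta,\\ 2\sqrt{\tau(1-\beta)}-\tau&\text{otherwise.}\end{cases}$$
To obtain the closed form, put $z=1-g$ and minimize $(1-\beta)/z+\tau z-\tau$.

## 4 Worst-Case Guarantees among Proportional Outcomes

| Instances | Outcome | Benchmark | Attainable | Necessary |
|---|---|---|---|---|
| $\gamma$-bounded PB | $\tau$-EJR | $\tau$-EJR or unconstrained | (1) and (2) | (1) and (2) |
| Multi-winner | EJR | EJR | $\alpha=\frac2{\sqrt k}-\frac1k$, $\beta=\frac34-o(1)$ [5] | $\alpha\le\frac2{\sqrt k}+O(\frac1k)$ or $\beta=O(\frac1{\sqrt k})$ |
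| Multi-winner, $k\to\infty$ | $\tau$-EJR, $\frac12<\tau<1$ | EJR | $\beta<\frac{1-\tau}\tau$ and $\alpha<\Psi(\beta,\tau)$ | $\min\{\alpha,\beta\}\le\frac{1-\tau}\tau$ |

*Table 1. Simultaneous guarantees $\alpha$ for welfare and $\beta$ for representation. The rows are Theorem 1, Corollary 1 and Theorem 2.*

### 4.1 The Exact Trade-off

**Theorem 1.** *Let $\gamma\in(0,1]$, $\alpha,\beta\in(0,1)$ and $\tau\in[0,1]$. On $\gamma$-bounded instances, the following are equivalent.*

*(a) $(\alpha,\beta,\tau)$ is attainable against the unconstrained optima.*

*(b) $(\alpha,\beta,\tau)$ is attainable against $\tau$-EJR.*

*(c) Both of the following conditions hold:*
$$\alpha+\tau\le1,\tag{1}$$
$$\alpha+\tau g+Y_\gamma\Big(\frac{\beta-g}{1-g}\Big)\le1\quad\text{for all }g\in[0,\beta).\tag{2}$$

Condition (2) describes a division of the budget. Welfare receives $\alpha$. Cohesive groups that contain a fraction $g$ of the voters receive $\tau g$. The rest raises representation from $g$ to $\beta$.

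Clearly (a) implies (b). Proposition 1 shows that (c) implies (a). Propositions 2 and 3 show that (b) implies (1) and (2), respectively.

**Proposition 1.** *If (1) and (2) hold, every $\gamma$-bounded instance has a feasible $\tau$-EJR bundle $B$ with $SW(B)\ge\alpha\,SW_0$ and $RP(B)\ge\beta\,RP_0$.*

Condition (2) leaves no room for rounding on the welfare side, although a greedy selection of cost at most $\alpha$ can fall short by one project. The main step is to show that the projects bought for the other two criteria make up this loss, even when the three selections overlap. We use an auxiliary knapsack bound in the style of Hill [10] and Li et al. [12], proved in Appendix A.2.

**Lemma 1.** *Let $b\in(0,1]$. Let $C$ be a set of projects with $c(C)\le1$, costs at most $\gamma$, and values $u_p\ge0$. Then some $Z\subseteq C$ has $c(Z)\le Y_\gamma(b)$ and $u(Z)\ge b\,u(C)$.*

*Proof of Proposition 1.* Let $C$ be a feasible bundle with $RP(C)=R:=RP_0$. We may assume that $R>0$ and $c(P)>1$, since otherwise $\emptyset$ or $P$ works.

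*Welfare.* Order the projects by nonincreasing density $w_p/c_p$. Let $G$ be the longest prefix with $c(G)\le\alpha$, and let $p^*$ be the next project. Put
$$\lambda=w_{p^*}/c_{p^*},\qquad\Delta=\sum_{p\in G}(w_p-\lambda c_p).$$
The quantity $w_p-\lambda c_p$ is nonnegative on $G$ and nonpositive elsewhere. Hence $SW_0\le\lambda+\Delta$, and
$$SW(G\cup\{p^*\})\ge\lambda\alpha+\Delta\ge\alpha\, SW_0.$$

We will construct a feasible $\tau$-EJR bundle $B\supseteq G$ with $RP(B)\ge\beta R$. If $B\cup\{p^*\}$ is feasible, it meets all requirements. Otherwise $c(G)>1-c(B\setminus G)-c_{p^*}$, and so
$$SW(B)\ge\lambda\big(1-c(B\setminus G)\big)+\Delta+w(B\setminus G)-w_{p^*}.\tag{3}$$
In that case it suffices to show that the right side of (3) is at least $\alpha(\lambda+\Delta)$.

*Proportionality.* Let $X$ be the outcome of Rule X with budget $\tau$, or $X=\emptyset$ if $\tau=0$. If $X\subseteq G$, replace $X$ by $\emptyset$ and cancel its payments. In either case, every superset of $G\cup X$ satisfies $\tau$-EJR.

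If $X\ne\emptyset$, multiply all payments by $N/\tau$. Each voter now spends at most one unit, and each $p\in X$ receives $a_p=Nc_p/\tau\le w_p$. Set $a_p=0$ outside $X$. A nonempty $X$ contains a project outside $G$, whose density lies between $N/\tau$ and $\lambda$. Therefore
$$\lambda\ge N/\tau\ \text{ if }X\ne\emptyset,\qquad\text{and}\qquad a_p\le\lambda c_p\ \text{ for all }p.\tag{4}$$

*Case 1: $a(X)\ge\beta R$.* Then $X\neq\emptyset$. Take $B=G\cup X$. It is feasible by (1), and $RP(B)\ge a(X)\ge\beta R$. Let $x=c(X\setminus G)\le\tau$. By (1) and (4),
$$\lambda(1-x)+w(X\setminus G)\ge\lambda\alpha+\lambda(\tau-x)+Nx/\tau\ge\lambda\alpha+N.$$
Since $w_{p^*}\le N$, the right side of (3) is at least $\lambda\alpha+\Delta$.

*Case 2: $a(X)<\beta R$.* Put $g=a(X)/R$ and $b=(\beta-g)/(1-g)$. Then $c(X)=\tau a(X)/N\le\tau g$, so (2) gives
$$\alpha+c(X)+Y_\gamma(b)\le1.\tag{5}$$
In particular $b\le1-\alpha$, and $G\cup X\cup\{p^*\}$ is feasible. If $w_{p^*}\ge\beta R$, this bundle meets all requirements. So assume $w_{p^*}<\beta R$.

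Let each voter represented by $C$ give the unspent part of her unit to one project of $C$ that she approves. Let $v_p$ be the amount that $p$ receives in this way. Then $v(C)\ge R-a(X)$ and $a_p+v_p\le w_p$. Every $B\supseteq X$ satisfies $RP(B)\ge a(X)+v(B\cap C)$.

We discount the projects that $G$ already contains. Define
$$u_p=\min\{v_p,\lambda c_p\}\ \text{ for }p\in C\cap G,\qquad u_p=v_p\ \text{ for }p\in C\setminus G,$$
and let $\delta=v(C)-u(C)$. On $C\cap G$ we have $v_p-u_p\le w_p-\lambda c_p$, so $0\le\delta\le\Delta$. Lemma 1 gives $Z\subseteq C$ with $c(Z)\le Y_\gamma(b)$ and
$$a(X)+u(Z)\ge a(X)+b\big(R-a(X)-\delta\big)=\beta R-b\delta.\tag{6}$$

Take $B=G\cup X\cup Z$, which is feasible by (5). All discounted projects lie in $B$, so
$$RP(B)\ge a(X)+u(Z)+\delta\ge\beta R.$$
For welfare, (5) and the inequality $a_p+v_p\le w_p$ give
$$1-c(B\setminus G)\ge\alpha+c(X\cap G)+c(Z\cap G),\qquad w(B\setminus G)\ge a(X\setminus G)+u(Z\setminus G).$$
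Moreover, $\lambda c(X\cap G)\ge a(X\cap G)$ by (4), and $\lambda c(Z\cap G)\ge u(Z\cap G)$ by the definition of $u$. By (6), the right side of (3) is therefore at least
$$\lambda\alpha+\Delta+a(X)+u(Z)-w_{p^*}\ \ge\ \lambda\alpha+(1-b)\Delta+\beta R-w_{p^*}\ \ge\ \alpha(\lambda+\Delta).\qquad\square$$

The next construction generalizes the running example. It allows the benchmarks to be more proportional than the outcome, which we need in Section 4.2.

**Proposition 2.** *Fix $0<\tau\le\sigma\le1$ with $\theta:=1/\tau-1/\sigma<1$. For every large $k$, there is a multi-winner instance with $k$ seats and two $\sigma$-EJR committees $B_1,B_2$ such that every $\tau$-EJR committee $B$ satisfies*
$$\frac{RP(B)}{RP(B_2)}\le\theta+O\Big(\frac1{\sqrt k}\Big)\qquad\text{or}\qquad\frac{SW(B)}{SW(B_1)}\le1-\sigma+\sigma\theta+O\Big(\frac1{\sqrt k}\Big).$$
*For $\sigma=\tau=1$, the second bound can be taken to be $2/\sqrt k+O(1/k)$.*

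*Proof.* Implicit constants depend only on $\sigma$ and $\tau$. Take $N=kn$ voters, where $n\ge k$ is an integer. Put $r=\lfloor\sqrt k\rfloor$ and
$$s=\lceil n/\sigma\rceil-1,\quad d=\lceil n/\tau\rceil-s,\quad d'=d+\lceil d/r\rceil,\quad H=\big\lfloor\sigma\big((1-\theta)k-(1+\theta)r\big)\big\rfloor.$$
Then $d=\theta n+O(1)$, and $1\le d<d'<n$ for large $k$. The instance is as follows.

- There is a set $Q$ of $k$ projects. Each is approved by $d'$ *pivots* of its own.
- There are $H$ *parties* of $s$ voters each. For each party and each set of $d$ pivots, there is a *party project* approved by exactly those $s+d$ voters.
- The remaining $E=N-kd'-Hs=(r+O(1))n$ voters are *enthusiasts*, who approve all of $Q$.

Let $B_1=Q$. Let $B_2$ contain $\min\{2r,k-H\}$ projects of $Q$. Fill its other seats with party projects that have pairwise disjoint sets of pivots, including at least one for each party. Then $B_2$ represents all voters except at most $kd'-(k-2r)d=O(rn)$ pivots. Hence $RP(B_2)=(1-O(1/r))N$.

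*Both committees satisfy $\sigma$-EJR.* Let $S$ be $\sigma$-cohesive for $T$, so that $|S|\ge|T|n/\sigma$.

Suppose that $T$ contains a party project. Then $|S|\le\lceil n/\tau\rceil<2n/\sigma$, so $|T|=1$. Since $|S|$ exceeds both $s$ and $d$, the group contains a pivot and a party member. The pivot is represented by $B_1$ and the party member by $B_2$.

Suppose instead that $T\subseteq Q$. Only $B_2$ needs checking. Since $|S|>d'$, the group contains an enthusiast, which settles the case $|T|=1$. If $|T|\ge2$, the group contains only enthusiasts, so $|T|\le\sigma E/n\le2r$. Also $s\ge n/\sigma-1$ and $kd'\ge H$ give $E\le N-Hn/\sigma$, so $|T|\le k-H$. Every enthusiast thus approves at least $|T|$ projects of $B_2$.

*There is no compromise.* Let $B$ be a $\tau$-EJR committee and let $f=|Q\setminus B|$. Then $B$ contains at most $f$ party projects. If $f<r$, then
$$RP(B)\le E+kd'+rs=(\theta+O(1/r))N,$$
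which gives the first bound.

If $f\ge r$, at least $fd'-fd\ge d$ pivots are unrepresented. Any party together with $d$ of them is $\tau$-cohesive for a party project. Hence $B$ contains a project of each of the $H$ parties. Every project of $Q$ has $E+d'=(r+O(1))n$ supporters, so
$$\frac{SW(B)}{SW(B_1)}\le1-\frac Hk+\frac{\lceil n/\tau\rceil}{E+d'}=1-\sigma+\sigma\theta+O(1/r).$$
For $\sigma=\tau=1$, the middle expression is $r/k+1/(r+O(1))=2/\sqrt k+O(1/k)$. $\square$

Taking $\sigma=\tau$ and $k\ge1/\gamma$ large shows that (b) implies (1); for $\tau=0$, condition (1) is automatic. The following proposition, proved in Appendix A.1, completes the proof of Theorem 1.

**Proposition 3.** *Let $\alpha,\beta\in(0,1)$, and suppose that (1) holds and (2) fails. Then some $\gamma$-bounded instance has $SW_\tau=SW_0$ and $RP_\tau=RP_0$, but has no feasible $\tau$-EJR bundle $B$ with $SW(B)\ge\alpha\,SW_0$ and $RP(B)\ge\beta\,RP_0$.*

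Proposition 2 with $\sigma=\tau=1$ also matches the guarantee of Brill and Peters [5] stated in Section 2.

**Corollary 1.** *Fix $\beta\in(0,3/4)$. On multi-winner instances with $k$ seats, the largest $\alpha$ for which $(\alpha,\beta,1)$ is attainable against EJR is $2/\sqrt k+O(1/k)$ as $k\to\infty$.*

### 4.2 Benchmarks That Satisfy EJR Exactly

In the running example, a single voter is enough to make a neighborhood cohesive. If the benchmark satisfies EJR and the outcome needs only $\tau$-EJR, then a constant fraction of every violating group must have lost projects. This limits the cost of repairing violations.

**Theorem 2.** *Fix $\alpha,\beta\in(0,1)$ and $\tau\in(1/2,1)$, and let $\theta=(1-\tau)/\tau$. For all large $k$, the following hold on multi-winner instances with $k$ seats.*

*(i) If $\beta<\theta$ and $\alpha<\Psi(\beta,\tau)$, then $(\alpha,\beta,\tau)$ is attainable against EJR.*

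*(ii) If $\beta>\theta$ and $\alpha>\theta$, then it is not.*

*In particular, for $\tau\ge0.67$, the supremum of the values $\alpha$ for which $(\alpha,\alpha,\tau)$ is attainable against EJR for all large $k$ is $\theta$.*

The proof rests on the following lemma, which we prove right after the theorem. Its charging argument adapts the one used for the Greedy Justified Candidate Rule [4].

**Lemma 2.** *Let $B_1$ be an EJR committee. There are sets $K\subseteq B_1$ and $X\subseteq P$ such that $K\cup X$ satisfies $\tau$-EJR, $SW(K)\ge\alpha\,SW(B_1)$, $|K|\le\alpha k+2$, and*
$$\frac{|X|}k\le\min\Big\{\tau\,\frac{RP(K\cup X)}N,\ \ \frac{1-\alpha}\theta\cdot\frac{RP(B_1)}N\Big\}.$$

*Proof of Theorem 2.* Part (ii) is Proposition 2 with $\sigma=1$.

For (i), let $B_1$ and $C$ be EJR committees of maximum welfare and maximum representation, respectively. Put $R=RP(C)$. If $RP(B_1)\ge\beta R$, return $B_1$. Otherwise $RP(B_1)<\beta N$, and Lemma 2 gives
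$$|K|+|X|\le\alpha k+2+(1-\alpha)(\beta/\theta)k\le k$$
for large $k$. Let $g=RP(K\cup X)/R$. If $g\ge\beta$, return $K\cup X$.

Otherwise put $b=(\beta-g)/(1-g)$. Since $|X|\le\tau gk$, the number of free seats is, for large $k$, at least
$$(1-\alpha-\tau g)k-2\ \ge\ bk+\big(\Psi(\beta,\tau)-\alpha\big)k-2\ \ge\ \lceil bk\rceil.$$
The committee $C$ represents at least $(1-g)R$ voters whom $K\cup X$ does not. Assign each of them to one project of $C$ that she approves. Add the $\lceil bk\rceil$ projects with the most assigned voters, or all of $C$ if it is smaller. Representation becomes at least $gR+b(1-g)R=\beta R$.

For the last claim, $\Psi$ is nonincreasing in $\beta$, so it suffices to check that $\Psi(\theta,\tau)\ge\theta$. This inequality reads $2\sqrt{2\tau-1}\ge\tau+1/\tau-1$. It holds at $\tau=0.67$, and on $[0.67,1]$ its left side increases while its right side decreases. $\square$

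*Proof of Lemma 2.* Let $u_i=|A(i)\cap B_1|$. For $K\subseteq B_1$, define
$$F(K)=\sum_{i:\,u_i>0}\frac{|A(i)\cap K|}{u_i}.$$
Both $F$ and $SW$ are additive, and $F(B_1)=RP(B_1)$. Minimize $\sum_px_p$ over fractional selections $x\in[0,1]^{B_1}$ that retain at least an $\alpha$ fraction of both $F(B_1)$ and $SW(B_1)$. The optimum is at most $\alpha k$, and an optimal vertex has at most two fractional coordinates. Rounding them up gives a set $K$ with $|K|\le\alpha k+2$, $SW(K)\ge\alpha\,SW(B_1)$ and $F(K)\ge\alpha\,RP(B_1)$.

Start from $K$ and repeat the following step while $\tau$-EJR is violated. Choose a violating pair $(S,T)$ whose *level* $\ell=|T|$ is largest. Add one missing project of $T$, and charge each member of $S$ the amount $1/\ell$. Let $X$ be the set of added projects. Adding a project creates no violation, so the levels never increase.

Just after voter $i$ is charged at level $\ell$, she approves at most $\ell$ selected projects. She has therefore been charged at most $\ell-|A(i)\cap K|$ times, and each charge was at most $1/\ell$. Her total so far is thus at most $1-|A(i)\cap K|/\ell$.

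It follows that each voter is charged at most 1 in total. Each step collects $|S|/\ell\ge N/(\tau k)$, and only represented voters are charged. This proves the first bound on $|X|$.

It also follows that, if $u_i>0$, the charges of voter $i$ at levels $\ell\le u_i$ sum to at most $1-|A(i)\cap K|/u_i$. Over all voters, such charges sum to at most
$$RP(B_1)-F(K)\le(1-\alpha)RP(B_1).$$
In each step, fewer than $\ell N/k$ members of $S$ have $u_i<\ell$, since otherwise they would witness that $B_1$ violates EJR. The other members are charged at least $N/(\tau k)-N/k=\theta N/k$ together. This proves the second bound. $\square$

We close the section with three consequences of Theorem 1.

- **Proportional benchmarks do not ease the trade-off.** Under exact EJR, condition (1) excludes every pair of positive constants, however cheap the projects are.
- **With cheap projects, about half of all three criteria is attainable.** The condition $\alpha\le\min\{1-\tau,\Psi(\beta,\tau)-\gamma\}$ is sufficient, and the same condition without $-\gamma$ is necessary. For $\gamma<1$ this gives the triple $\big(\frac{1-\gamma}2,\frac{1-\gamma}2,\frac{1+\gamma}2\big)$.
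- **With expensive projects, the frontier is a staircase.** For $\tau=0$ and $\gamma=1/t$ with $t$ an integer, the pair $(\alpha,\beta)$ is attainable exactly when $\lceil\alpha m\rceil+\lceil\beta m\rceil\le m$ for all integers $m\ge t$. For $\gamma=1/2$, the maximal pairs are $(\frac12,\frac13)$ and $(\frac13,\frac12)$.

## 5 Conclusions and Future Work

We determined which positive guarantees on welfare and representation a $\tau$-EJR rule can combine under any cap on project costs. Proportionality can be almost free for each criterion separately and still rule out every good compromise between them. These are worst-case results: on the Warsaw instances of [9], proportional rules did well on both criteria on average.

Theorem 2 does not give the whole frontier against exact-EJR benchmarks. We leave that frontier open, together with its extension to unequal costs. It would also be useful to find conditions, satisfied by real elections, under which any two EJR bundles have a good EJR compromise.

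## A Proof Details from Section 4

### A.1 Proof of Proposition 3

Since (2) fails, there are $g\in[0,\beta)$ and an integer $m\ge1$ such that $j=\lceil m(\beta-g)/(1-g)\rceil$ and $s=\min\{\gamma,1/m\}$ satisfy $1\le j\le m$ and
$$g+(1-g)\frac{j-1}m<\beta,\qquad\alpha+\tau g+js>1.\tag{7}$$
Both inequalities are strict. Keeping $j$ fixed, we may therefore perturb $g$ and $s$ so that $g$ is a positive rational and $0<s<\min\{\gamma,1/m\}$. By (1) and (7) we have $js>\tau(1-g)$, so
$$s>\tau(1-g)/m.\tag{8}$$

Let $D$ consist of $m$ *district projects* of cost $s$, together with *fillers* of cost at most $\gamma$ chosen so that $1-\alpha<c(D)<1$. Fix an integer $H>g/\gamma$. Next choose a large integer $r$, and then a much larger integer $n$ for which the group sizes below are integers. Implicit constants are independent of $r$ and $n$.

Besides $D$, there is a set $Q$ of $r^2$ projects of cost $1/r^2$, one of which is called $t$. If $\tau>0$, there is also a project $e_{hpq}$ for each $h\in\{1,\dots,H\}$, $p\in Q\setminus\{t\}$ and $q\in D$. The voters are:

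- $m$ districts of $(1-g)n/m$ voters, each approving only its district project;
- $H$ parties of $gn/H$ voters, where party $h$ approves $t$ and all projects $e_{hpq}$;
- $n/r$ enthusiasts, who approve all of $Q$;
- one pivot $z_{hpq}$ for each triple, who approves $t$, $p$, $q$ and, if it exists, $e_{hpq}$.

The number of pivots does not depend on $n$, so we may assume that it is less than $n/r^2$. Each $e_{hpq}$ costs
$$\tau\,\frac{gn/H+1}N-\frac1{r^2}.$$
Thus party $h$ together with $z_{hpq}$ is $\tau$-cohesive for $\{t,e_{hpq}\}$, with equality in the cost constraint. For large $r$ and $n$ the instance is $\gamma$-bounded, and all costs outside $Q$ are bounded below by a positive constant.

Let $B_1=Q$. Projects in $Q$ have density at least $rn$, and all others have density $O(n)$. Since $c(Q)=1$, the bundle $B_1$ maximizes welfare, and $SW(B_1)\ge rn$. Let $B_2$ consist of $D$ and $2r$ projects of $Q$, including $t$. It is feasible for large $r$ and represents every voter.

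*Both bundles satisfy $\tau$-EJR.* Let $S$ be $\tau$-cohesive for $T$. Then $|S|\ge N/r^2$, so $S$ does not consist of pivots alone. Hence $T$ contains no filler. By (8), for large $n$ it contains no district project either.

Suppose that $e_{hpq}\in T$. Then $S$ lies within party $h$ and $z_{hpq}$, all of whom approve $t\in B_1\cap B_2$. This settles the case $|T|=1$. Otherwise the cost constraint forces $|T|=2$ and $z_{hpq}\in S$. This pivot approves $t,p\in B_1$ and $t,q\in B_2$.

Suppose instead that $T\subseteq Q$. Only $B_2$ needs checking, and only for $T\ne\{t\}$. Then $S$ consists of enthusiasts and pivots, so $|T|\le r^2|S|/N\le2r$. The group contains an enthusiast, who approves $2r$ projects of $B_2$.

*There is no compromise.* Suppose that a feasible $\tau$-EJR bundle $B$ has $SW(B)\ge\alpha\,SW(B_1)$ and $RP(B)\ge\beta N$. Since $SW(B)\le rn\,c(B\cap Q)+O(n)$, we get
$$c(B\cap Q)\ge\alpha-O(1/r).$$
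As $c(D)>1-\alpha$, some $q\in D$ is unfunded.

By the first inequality of (7), $B$ contains at least $j\ge1$ district projects. As $s>1/r^2$, some $p\in Q\setminus\{t\}$ is unfunded.

If $\tau>0$, consider party $h$ together with $z_{hpq}$. One of these voters must approve two funded projects. Since $p$ and $q$ are unfunded, $B$ contains some project $e_{hp'q'}$. This holds for every $h$, and these $H$ projects cost at least $\tau g-O(1/r)$ in total. Hence, whether or not $\tau=0$,
$$c(B)\ge\alpha+js+\tau g-O(1/r).$$
By (7) this exceeds 1 for large $r$, a contradiction. $\square$

### A.2 Proof of Lemma 1

Put $y=Y_\gamma(b)$ and assume $C\ne\emptyset$. While two projects have total cost at most $\gamma$, merge them, adding their costs and their values. Number the remaining projects so that $c_1\ge\dots\ge c_n$.

As in [3], we may also assume $u_1\ge\dots\ge u_n$. Indeed, if $i<i'$ and $u_i<u_{i'}$, exchange the two values. A solution of the new instance gives a solution of the old one: if it contains exactly one of the two projects, use $i'$.

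Let $j=\lceil bn\rceil$. If $j\gamma\le y$, take the first $j$ projects. Otherwise $n\ge j\ge2$. Write $h(m)=\lfloor ym\rfloor$. Whenever $bm>j-1$, we have $\lceil bm\rceil\gamma>y$, so the definition of $y$ forces $\lceil bm\rceil/m\le y$. That is,
$$h(m)\ge\lceil bm\rceil\ge j\quad\text{whenever }bm>j-1.\tag{9}$$
The function $h$ is superadditive and has increments in $\{0,1\}$. Thus $h(n)\ge j$ and $h(n-1)\ge j-1$. Define
$$f(m)=\min\{m,\ h(n+m)-j,\ h(n-1),\ j\}\quad(0\le m<n),\qquad f(n)=j,$$
$$f'(m)=\min\{m,\ h(n+m)-j+1,\ j-1\}\quad(0\le m\le n).$$
Both functions start at 0 and have increments in $\{0,1\}$; for the last increment of $f$, note that $f(n-1)\ge j-1$. Also $f'(n)=j-1$. So there are sets $Z$ and $Z'$ that contain exactly $f(m)$ and $f'(m)$ of the first $m$ projects, for every $m$.

*Both sets cost at most $y$.* A set with prefix counts $\phi$ costs
$$\sum_{m=1}^{n-2}(c_m-c_{m+1})\big(\phi(m)+\phi(n)\big)+(c_{n-1}-c_n)\,\phi(n-1)+(c_n+c_{n-1}-c_1)\,\phi(n).$$
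All coefficients are nonnegative, because $c_n+c_{n-1}>\gamma\ge c_1$. For $\phi\in\{f,f'\}$, the definitions give $\phi(m)+\phi(n)\le y(m+n)$ for $m\le n-2$, as well as $\phi(n-1)\le y(n-1)$ and $\phi(n)\le yn$. Comparing with $\phi(m)=m$, which describes $C$, bounds the cost by $y\,c(C)\le y$.

*One of the sets has enough value.* Let $\mu=j-bn\in[0,1)$. We claim that $(1-\mu)f(m)+\mu f'(m)\ge bm$ for all $m\le n$.

If $bm>j-1$, then (9) and superadditivity give $f(m)=j$ and $f'(m)=j-1$. The left side then equals $bn\ge bm$.

Otherwise $m<n$ and $bm\le\min\{m,j-1\}$. Put $z=h(n+m)-j$. If $z\ge\min\{m,j-1\}$, both $f(m)$ and $f'(m)$ are at least $bm$. If not, then $f(m)=z$ and $f'(m)=z+1$. The left side is then $h(n+m)-bn$, which is at least $bm$ by (9). This proves the claim.

Since the values are nonnegative and nonincreasing, summation by parts gives $(1-\mu)u(Z)+\mu\,u(Z')\ge b\,u(C)$. Hence $Z$ or $Z'$ is the required set. $\square$
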